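# Reweighting the regret against convex combinations of specialized experts

Claude

*Autonomous unpublished manuscript*

### Lower bounds, a matching rule for retry weights, and a threshold at the square root

**Abstract.** We study the sequential prediction of arbitrary sequences with $N$ specialized experts over $T$ rounds. Devaine, Gaillard, Goude and Stoltz bound the regret against every fixed convex combination by $O(\sqrt{T\ln N})$. Their regret weights each round by the mass $x$ that the combination puts on the active experts. We determine how far this weight can be raised. For every concave nondecreasing weight $\varphi(x)$ we prove a lower bound under the absolute loss. We match it up to universal constants for a class of weights, called retry weights, that contains all powers $x^\gamma$ with $0\le\gamma\le1$. In this class, the rate $\sqrt{T\ln N}$ survives if and only if $\sum_n\varphi(1/n)^2<\infty$. For fixed $\gamma$ and $T\ge N$, the minimax regret has order $\sqrt{T\ln N}$ if $\gamma>1/2$, $\sqrt T\,\ln N$ if $\gamma=1/2$, and $N^{1/2-\gamma}\sqrt T$ if $0<\gamma<1/2$. The matching rule is not efficient. If sparse noisy parities are hard to detect, no polynomial-time rule can raise the weight by more than a constant factor and keep a comparable bound.

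## 1 Introduction and motivation

In prediction with specialized (or sleeping) experts, only a subset $E_t$ of the experts issues forecasts at round $t$, and an aggregation rule must combine these. A natural benchmark is a fixed convex weight vector $\mathbf q$, renormalized at each round to $E_t$. Building on Freund et al. (1997), Devaine et al. (2013, Corollary 1) compete with every such $\mathbf q$ at a cost of order $\sqrt{T\ln N}$, for all convex losses with bounded gradients.

This guarantee multiplies the excess loss of round $t$ by the active mass $\mathbf q(E_t)$. The discount is heavy precisely when experts are specialized. If $\mathbf q$ is uniform over $m$ experts with disjoint periods of activity, no round counts for more than $1/m$. The discount is also visible in the empirical study of Devaine et al. The uniform vector and the uniform aggregation rule issue identical forecasts, yet score $0.748$ and $0.724$ on their French electricity data, because their rounds are weighted differently. We ask which larger weights $\varphi(\mathbf q(E_t))$ can be afforded, and at what price.

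The literature covers the two ends of this question. Per-expert bounds go back to Blum (1997) and were sharpened by Blum and Mansour (2007), Gaillard et al. (2014) and Luo and Schapire (2015); Sun et al. (2026) give a recent review. Averaging these bounds over $\mathbf q$ always produces the linear weight, which remains the one used in applications (Pfitzner et al., 2025). At the other end, dropping the weight forces the rule to compete with all rankings of the experts. Kleinberg et al. (2010) showed that the optimal regret against rankings has order $\sqrt{TN\ln N}$, and Kanade and Steinke (2014) gave evidence that no efficient rule competes with them. We know of no earlier minimax result for intermediate weights.

#### Contributions and outline of the paper

Section 2.1 states a lower bound under the absolute loss, valid for all concave weights, all $N\ge2$ and all $T\ge\ln(eN)$. Its main ingredient is a construction in which a single comparator gains on the rule at every dyadic scale of active mass. Section 2.2 introduces retry weights and a rule that matches the lower bound for each of them. The two known rates are the extreme cases of the resulting formula.

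Section 2.3 deduces a series test for the rate $\sqrt{T\ln N}$. The weight $x$ can be raised almost to $\sqrt x$ without changing the order of the regret, while $\sqrt x$ itself costs a factor $\sqrt{\ln N}$ when $T\ge N$. Section 2.4 gives a conditional computational lower bound, which applies as soon as $\varphi(x)/x$ is unbounded. The theorems are proved in the appendix.

## 2 Aggregation of specialized experts with reweighted rounds

There are $N\ge2$ experts, and $\mathcal X$ is the set of convex weight vectors over them. At round $t=1,\dots,T$, a nonempty active set $E_t$ and forecasts $f_{j,t}\in[0,1]$, $j\in E_t$, are revealed. A deterministic rule $\mathcal A$ picks $\mathbf p_t\in\mathcal X$ supported on $E_t$ and then sees $y_t\in[0,1]$. The loss of a vector $\mathbf p$ is $\ell_t(\mathbf p)=\ell\big(\sum_{j\in E_t}p_jf_{j,t},\,y_t\big)$. We write $\mathbf q(E)=\sum_{j\in E}q_j$, denote by $\mathbf q^E$ the vector $\mathbf q$ conditioned on $E$, and denote by $\delta_j$ the Dirac mass on $j$.

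A *weight* is a concave nondecreasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. The associated regret is

$$
R_T^\varphi(\mathcal A,\mathbf q)=\sum_{t=1}^T\varphi\big(\mathbf q(E_t)\big)\Big(\ell_t(\mathbf p_t)-\ell_t\big(\mathbf q^{E_t}\big)\Big),
$$

where rounds with $\mathbf q(E_t)=0$ contribute zero. Devaine et al. take $\varphi(x)=x$. The undiscounted regret corresponds to $\varphi(x)=\mathbb I_{\{x>0\}}$, which we write $x^0$.

The minimax regret $V(\varphi,N,T)$ is the infimum over rules of the supremum of $R_T^\varphi(\mathcal A,\mathbf q)$ over sequences and $\mathbf q\in\mathcal X$, under the absolute loss $\ell(f,y)=|f-y|$.

### 2.1 A lower bound for all weights

Throughout, $T\ge\ln(eN)$. Put $z_d=N\,2^{2^d}$ and define, with $m$ and $d$ ranging over the integers,

$$
\begin{aligned}
\Lambda&=\max\Big\{\ln\frac{eN}{m}\,\sum_{n=1}^m\varphi(1/n)^2\ :\ 1\le m\le N,\ \ m\ln\frac{eN}m\le T\Big\},\\
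\Gamma&=\max\Big\{Nd\,\varphi(1/z_d)^2\ :\ 1\le d\le\min\{\log_2N,\ T/N\}\Big\},
\end{aligned}
$$

with $\Gamma=0$ if $T<N$. We call $m$ or $d$ *admissible* if it meets these constraints, and we set $\Theta=\max\{\Lambda,\Gamma\}$.

The term $\Lambda$ accounts for comparators spread uniformly over about $m$ experts. The term $\Gamma$ accounts for comparators that imitate rankings by using very small masses. It matters only when $\varphi$ decreases very slowly towards $0$.

**Theorem 1.** *For every weight $\varphi$, all $N\ge2$ and all $T\ge\ln(eN)$,*

$$
V(\varphi,N,T)\ge\frac1{500}\sqrt{T\,\Theta}.
$$

The proof is in Appendix A. Splitting the experts into $2^k$ separate games would recover only the terms of the sum in $\Lambda$ with $n$ of order $2^k$. The difficulty is to add up the scales, since winning at one scale seems to use up the freedom in the choice of $\mathbf q$.

We get around this by grouping the experts into labelled teams and playing games whose outcome determines only the *relative* label of two teams. Every team then finds a good partner. After the partners merge, the next scale has as many labels to choose from as the previous one.

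### 2.2 A matching rule for retry weights

Suppose that the comparator draws experts independently from $\mathbf q$ until it finds an active one, and gives up after $M$ draws. Here $M$ is an independent random variable in $\{1,2,\dots\}\cup\{\infty\}$. If an expert is found, its law is $\mathbf q^{E_t}$. With $x=\mathbf q(E_t)$ and $c_n=\mathbb P(M\ge n)$, the probability of success is

$$
\varphi(x)=\sum_{n\ge1}c_n\,x(1-x)^{n-1}.\tag{1}
$$

For $x>0$ this equals $\mathbb E[1-(1-x)^M]$, so $\varphi$ is a weight. We call it a *retry weight*.

The cases $M=1$ and $M=\infty$ give $x$ and $x^0$. By the binomial series, $c_n=\prod_{i=1}^{n-1}(1-\gamma/i)$ gives $x^\gamma$ for every $\gamma\in[0,1]$. The quantity $1-(1-1/n)^M$ lies between $(1-1/e)\,\mathbb I_{\{M\ge n\}}$ and $\min\{1,M/n\}$, so

$$
\frac{c_n}2\le\varphi(1/n)\le\frac{c_1+\dots+c_n}n.\tag{2}
$$

**Remark 1.** Every weight is within a factor $4$ of a retry weight. Indeed, concavity gives $\varphi(x)=\mathbb E\min\{1,x/s\}$ for $x>0$, with some random $s\in[0,1]$, and one can take $M=\lfloor1/s\rfloor$. However, the terms of the regret have both signs, so upper bounds do not automatically transfer between comparable weights. Theorem 2 below is claimed for retry weights only.

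#### The retry aggregation rule

The rule aggregates *virtual experts*. A virtual expert $h$ assigns to each expert $j$ a label $h_j\in\{0,1,2,\dots\}\cup\{\infty\}$. At round $t$ it looks at the smallest label in $E_t$. If this label is $0$ or $\infty$, it abstains. Otherwise it recommends the active expert with that label, breaking ties by index.

Let $D$ be the largest power of two not exceeding $\log_2N$. We partition the positive integers into *windows* $I$. Each window has a prior $\pi_I$ on virtual experts, under which the $N$ labels are independent and identically distributed.

- **Short windows** are $[2^k,2^{k+1})\cap[1,N]$ for $1\le2^k\le N$. The labels $\infty$, $0$ and each $n\in I$ have probabilities proportional to $1$, $2^k/N$ and $1/N$.
- **Long windows** are $(N,z_1]$ and $(z_d,z_{2d}]$ for the powers of two $d$ with $1\le d<D$. The labels $0$ and $\infty$ have probability $1/3$ each. Each $n\in I$ has probability $1/(3n\kappa_I)$, where $\kappa_I=\sum_{n\in I}1/n$.
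- **The last window** is $(z_D,\infty)$. Its labels are uniform on $\{0,1,\dots,N,\infty\}$.

We put $b_I=c_{\min I}$. The rule is stated in Figure 1, where $G$ bounds the subgradients of the losses.

> *Parameter:* $\eta>0$. A window $I$ is *kept* if $b_I>2\eta$.
>
> *Initialization:* $w_{I,1}=\pi_I$ for each kept window. Write $W_{I,t}=\sum_hw_{I,t}(h)$.
>
> *For* each round $t=1,\dots,T$:
>
> 1. Predict with
> $$p_{j,t}\ \propto\ \sum_{I\text{ kept}}\frac{b_I}{W_{I,t}}\sum_{h\text{ recommending }j}w_{I,t}(h),$$
> or with the uniform vector on $E_t$ if all these numbers vanish.
> 2. Observe $y_t$ and set $r_{j,t}=\nabla\ell_t(\mathbf p_t)\cdot(\mathbf p_t-\delta_j)/(2G)$. Put $r_t(h)=r_{j,t}$ if $h$ recommends $j$, and $r_t(h)=0$ if $h$ abstains.
> 3. Update $w_{I,t+1}(h)=w_{I,t}(h)\big(1+\eta\,r_t(h)/b_I\big)$.
>
> **Figure 1.** The retry aggregation rule $\mathcal R_\eta$.

The update is the Prod update of Cesa-Bianchi et al. (2007). Rankings were used as virtual experts by Kleinberg et al. (2010). Sampling from $\mathbf q$ is in the spirit of Maurey's empirical method, and one potential per scale appears in the chaining forecaster of Gaillard and Gerchinovitz (2015).

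**Theorem 2.** *Let $\varphi$ be a retry weight, $N\ge2$ and $T\ge\ln(eN)$. Suppose that the $\ell_t$ are convex, with subgradients of supremum norm at most $G$. With $\eta=7\sqrt{\Theta/T}$, on every sequence,*

$$
\sup_{\mathbf q\in\mathcal X}R_T^\varphi(\mathcal R_\eta,\mathbf q)\le60\,G\sqrt{T\,\Theta}.
$$

*In particular, $V(\varphi,N,T)\le60\sqrt{T\Theta}$.*

The proof is in Appendix B. The tuning uses $T$ and $G$, and the number of virtual experts is at least exponential in $N$.

### 2.3 The weights that preserve the rate

**Corollary 1.** *If a weight $\varphi$ satisfies $V(\varphi,N,T)=O(\sqrt{T\ln N})$ uniformly over $N\ge2$ and $T\ge\ln(eN)$, then*

$$
\sum_{n\ge1}\varphi(1/n)^2<\infty.
$$

*For retry weights the converse holds as well.*

*Proof.* With $T=N=m^2$ we have $\Lambda\ge\frac12\ln N\sum_{n\le m}\varphi(1/n)^2$, so Theorem 1 bounds the partial sums. Conversely, if the series has a finite sum $C$, then $\Lambda\le C\ln(eN)$. Also $\varphi(1/n)^2\le C/n$, which gives $\Gamma\le C$. Theorem 2 concludes. ∎

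For example, take $c_n=n^{-1/2}(\ln en)^{-\beta}$ with $\beta\ge0$. By (2), the weight has order $\sqrt x\,(\ln(e/x))^{-\beta}$. It preserves the rate exactly when $\beta>1/2$.

**Corollary 2.** *For $T\ge N\ge2$, up to constants depending only on $\gamma$,*

$$
V(x^\gamma,N,T)\asymp
\begin{cases}
\sqrt{T\ln N}&\text{if }1/2<\gamma\le1,\\
\sqrt T\,\ln N&\text{if }\gamma=1/2,\\
N^{1/2-\gamma}\sqrt T&\text{if }0<\gamma<1/2,\\
\min\{T,\sqrt{TN\ln N}\}&\text{if }\gamma=0.
\end{cases}
$$

*Proof.* Every $m\le N$ is admissible, so $\Lambda=\max_{m\le N}\ln(eN/m)\sum_{n\le m}n^{-2\gamma}$. This has order $\ln N$, $\ln^2N$ or $N^{1-2\gamma}$ according as $\gamma$ is above, equal to or below $1/2$. For $\gamma>0$ we have $\Gamma\le N^{1-2\gamma}\sup_dd\,2^{-\gamma2^{d+1}}=O(\Lambda)$. For $\gamma=0$ we have $\Gamma\asymp\min\{T,N\ln N\}$. ∎

The cases $\gamma=1$ and $\gamma=0$ recover the rates of Devaine et al. and of Kleinberg et al.

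### 2.4 A limit on efficient rules

The rules of Devaine et al. take $O(N)$ operations per round. We now give evidence that no polynomial-time rule handles even the weight $x^{0.99}$, although this weight does not change the minimax rate.

In the *$k$-sparse noisy parity problem*, one receives independent pairs $(X,\varepsilon)$ with $X$ uniform on $\{-1,1\}^n$, and must tell two cases apart. In the null case, $\varepsilon$ is an independent uniform sign. In the planted case, $\varepsilon$ equals $\prod_{i\in P}X_i$ flipped independently with probability $1/4$, for an unknown set $P$ of size $k$. The algorithms we know of take time $n^{\Omega(k)}$; see Valiant (2015). It is commonly assumed that no exponent independent of $k$ suffices.

**Theorem 3.** *Let $\varphi$ be a weight such that $\varphi(x)/x$ is not a polynomial on $(0,1]$. This holds in particular if $\varphi(x)/x$ is unbounded. Suppose that a rule runs in time polynomial in $N$ and $T$ and that, for some $C,\beta>0$, it always guarantees $\sup_{\mathbf q}R_T^\varphi\le N^CT^{1-\beta}$ under the absolute loss. Then there is a constant $C'$ such that, for every fixed $k$, the $k$-sparse noisy parity problem can be solved in time $O(n^{C'})$ with error probability tending to $0$.*

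The proof is in Appendix C. The closest earlier result is that of Kanade and Steinke (2014) for rankings. Deriving hardness from a correlation with parities follows Kalai et al. (2008).

## 3 Conclusions

The linear weight in the bound of Devaine et al. is far from the statistical limit. That limit lies just below $\sqrt x$ and, for retry weights, is described exactly by the convergence of $\sum_n\varphi(1/n)^2$. For polynomial-time rules, the linear weight is optimal up to a constant factor if sparse noisy parities are hard.

We have not determined the minimax regret for concave weights outside the retry class. Our lower bounds use the absolute loss, so they limit any analysis valid for all convex losses. They leave room for faster rates under the square loss.

## A Proof of Theorem 1

We construct a random sequence and a random comparator, neither depending on the rule, and bound the expected regret from below.

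Let $y_t=(1+\varepsilon_t)/2$, where the $\varepsilon_t$ are independent uniform signs. We write each forecast as $(1+g)/2$ and call $g\in[-1,1]$ its *signed value*. Its loss is $(1-\varepsilon_tg)/2$. The signed value of the rule's forecast is denoted by $\widehat g_t$.

As in Ben-David et al. (2009), time is cut into *epochs* of deterministic lengths. Within an epoch, the active set $E$ and the signed values $g_j$ are constant and determined by the earlier epochs. Experts not mentioned are inactive. In leftover rounds a single expert is active, so the regret there is zero.

For an epoch of length $\tau$, put $S=\sum_t\varepsilon_t$ and $Z=\sum_t\varepsilon_t\widehat g_t$. If $S=0$, then $\operatorname{sgn}S$ is drawn by a fair coin. The regret over the epoch is

$$
\tfrac12\,\varphi\big(\mathbf q(E)\big)\big(g(\mathbf q)\,S-Z\big),\qquad\text{where }g(\mathbf q)=\sum_{j\in E}q^E_jg_j.\tag{3}
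$$

Khinchin's inequality (Szarek, 1976) and the independence of $\varepsilon_t$ from the past and from $\widehat g_t$ give

$$
\mathbb E|S|\ge\sqrt{\tau/2},\qquad\mathbb EZ=0,\qquad\mathbb E|Z|\le\sqrt\tau.\tag{4}
$$

**[First part: A tree of teams]** Fix integers $K\ge0$ and $d\ge1$ with $2^{K+d}\le N$, and epoch lengths $\tau_0,\dots,\tau_K$. The experts are the pairs $(v,a)$, where $v$ is a leaf of the complete binary tree of depth $K$ and $a\in\{-1,1\}^d$.

For each node $u$ we partition the experts below $u$ into *teams* $B_u(a)$, $a\in\{-1,1\}^d$. Each team has exactly one expert at each leaf below $u$. At a leaf, $B_v(a)=\{(v,a)\}$.

The internal nodes are processed from the bottom up. A node $u$ whose children $u0,u1$ have depth $k$ receives $d$ epochs of length $\tau_k$. In its $i$-th epoch, for every $a$:

- the members of $B_{u0}(a)$ are active, with signed value $a_i$;
- the members of $B_{u1}(a)$ are active if and only if $a_i=-1$, and then have signed value $0$.

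Let $s_{u,i}$ be the sign of $S$ in this epoch. With coordinatewise products, we set

$$
B_u(a)=B_{u0}(a)\cup B_{u1}(a\,s_u).
$$

These sets form a partition because $a\mapsto a\,s_u$ is a bijection.

We end with $d$ *final epochs* of length $\tau_0$. In the $i$-th of them, for every $a$, the members of $B_{\rm root}(a)$ are active with signed value $a_i$. Let $a^\star_i$ be the sign of $S$ in that epoch. The comparator $\mathbf q$ is uniform on $B_{\rm root}(a^\star)$. By (3) and (4), each final epoch has expected regret at least $\frac12\sqrt{\tau_0/2}$.

Now consider the $i$-th epoch of an internal node $u$ with children at depth $k$, and put $x=2^{-k}$. Condition on everything that precedes the final epochs. The support of $\mathbf q$ below $u$ is a team $B_u(a)$, where $a$ is the product of $a^\star$ and some of the vectors $s_{u'}$ of the ancestors $u'$ of $u$. Since $a^\star$ is conditionally uniform, so is $a$. Each half of this team has mass $x$. Two cases therefore occur, with conditional probability $1/2$ each:

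- if $a_i=s_{u,i}$, then $\mathbf q(E)=x$ and $g(\mathbf q)=s_{u,i}$;
- if $a_i=-s_{u,i}$, then $\mathbf q(E)=2x$ and $g(\mathbf q)=-s_{u,i}/2$.

By (3), the conditional expected regret of the epoch is

$$
\tfrac14\Big(\Delta_k|S|-\big(\varphi(x)+\varphi(2x)\big)Z\Big),\qquad\text{where }\Delta_k=\varphi(2^{-k})-\tfrac12\varphi(2^{-k+1}).
$$

Concavity gives $\Delta_k\ge0$, and the coefficient of $Z$ is deterministic. There are $2^{k-1}d$ such epochs. With $\Delta_0=1$, we obtain from (4)

$$
\mathbb E\,R_T^\varphi\ge\frac d8\sum_{k=0}^K2^k\Delta_k\sqrt{\tau_k/2},\qquad\text{provided that }\ d\sum_{k=0}^K2^k\tau_k\le T.\tag{5}
$$

**[Second part: The bound in terms of $\Lambda$]** Let $m$ attain the maximum defining $\Lambda$, and put $\lambda=\ln(eN/m)\ge1$.

Suppose first that $m\ge8$. Choose $K$ with $m/16<2^K\le m/8$, and let $d=\lceil\lambda\rceil$. Then $2^d\le4N/m$, so $2^{K+d}\le N$. Also $2^{K+2}d\le m\lambda\le T$. Put

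$$
Q=\sum_{k=0}^K2^k\Delta_k^2,\qquad\tau_k=\Big\lceil\frac{T\Delta_k^2}{2dQ}\Big\rceil.
$$

Then $d\sum_k2^k\tau_k\le T/2+2^{K+1}d\le T$, and (5) gives $\mathbb E R_T^\varphi\ge\sqrt{TdQ}/16$.

To compare $Q$ with $\Lambda$, let $A_k=2^k\varphi(2^{-k})^2$ and $A_{-1}=0$. Then $\sqrt{A_k}=2^{k/2}\Delta_k+\sqrt{A_{k-1}/2}$. The triangle inequality for the Euclidean norm yields

$$
\sum_{k=0}^KA_k\le(1-2^{-1/2})^{-2}\,Q\le12\,Q.
$$

Since $\varphi(1/n)$ is nonincreasing in $n$,

$$
\sum_{n\le m}\varphi(1/n)^2\le16\sum_{n\le2^K}\varphi(1/n)^2\le16\sum_{k=0}^KA_k\le192\,Q.
$$

Hence $dQ\ge\Lambda/192$, and

$$
V(\varphi,N,T)\ge\sqrt{T\Lambda}\,/\,222.\tag{6}
$$

If $m\le7$, then $\Lambda\le7\ln(eN)$. Take $K=0$, $d=\min\{\lfloor\log_2N\rfloor,T\}\ge\ln(eN)/3$ and $\tau_0=\lfloor T/d\rfloor\ge T/(2d)$. The final epochs give an expected regret of at least $\sqrt{Td}/4$, so (6) holds again.

**[Third part: The bound in terms of $\Gamma$]** Assume $T\ge N$, and let $d$ now attain the maximum defining $\Gamma$. If $d\le5$, then $\Gamma\le5N\varphi(1/N)^2\le5\Lambda$. The theorem then follows from (6), since $222\sqrt5<500$.

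Let $d\ge6$ and put $\omega=\varphi(1/z_d)$. Maximality gives $(d-1)\varphi(1/z_{d-1})^2\le d\,\omega^2$. The weight is therefore almost constant over a long range:

$$
\omega\le\varphi(x)\le1.1\,\omega\qquad\text{for }1/z_d\le x\le1/z_{d-1}.\tag{7}
$$

We use one *reference* expert for each even $i\in\{2,\dots,2^{d-1}-2\}$, together with $n=\lceil N/2\rceil$ *test* experts and one idle expert. Since $2^d\le N$, this makes at most $N$ experts.

Each test expert receives $d-2$ epochs of length $\tau=\lfloor T/(n(d-2))\rfloor\ge1$, over which it runs a binary search. Its index starts at $i=2^{d-2}$. In its $l$-th epoch it is active with signed value $1$, and reference expert $i$ is active with signed value $-1$. The index then becomes $i+2^{d-2-l}\operatorname{sgn}S$. The final index is odd and lies in $[1,2^{d-1}-1]$. It lies strictly on the side $\operatorname{sgn}S$ of each reference index that was used.

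The comparator gives mass $2^i/z_d$ to reference expert $i$ and to each test expert with final index $i$. Each of these masses is at most $1/(2z_{d-1})\le1/N$. The idle expert receives the remaining mass.

In every epoch, the active mass lies in the range of (7). The two active masses differ by a factor of at least $2$, in the direction of $\operatorname{sgn}S$, so $g(\mathbf q)S\ge|S|/3$. By (3), the regret of the epoch is at least

$$
\frac\omega2\Big(\frac{|S|}3-Z-\frac{|Z|}{10}\Big).
$$

By (4), its expectation is at least $\omega\sqrt\tau/16$. Summing over the epochs and using $n(d-2)\ge Nd/3$, we get

$$
\mathbb E\,R_T^\varphi\ge\frac\omega{16}\sqrt{\frac{Tn(d-2)}2}\ge\frac{\sqrt{T\Gamma}}{40}.
$$

Together with (6), this proves the theorem. ∎

## B Proof of Theorem 2

Fix a sequence and $\mathbf q\in\mathcal X$. The randomness introduced below serves only the analysis, and the numbers $r_{j,t}\in[-1,1]$ are fixed. Windows with $b_I=0$ contribute nothing and are ignored.

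**[First part: Reduction to relative entropies]** Let $J_1,J_2,\dots$ be independent draws from $\mathbf q$. Let $\nu_j$ be the first $n$ with $J_n=j$, or $\infty$ if there is none, and put $\nu(E)=\min_{j\in E}\nu_j$. For each window $I$, let $M_I$ be independent of the draws and distributed as $M$ given $M\ge\min I$. Define a random virtual expert $H_I$ by

$$
(H_I)_j=\begin{cases}0&\text{if }\nu_j<\min I,\\ \nu_j&\text{if }\nu_j\in I\text{ and }\nu_j\le M_I,\\ \infty&\text{otherwise.}\end{cases}
$$

In the last window we replace the positive finite labels by their ranks, which changes no recommendation. Let $\mathrm{KL}_I$ be the relative entropy of the law of $H_I$ with respect to $\pi_I$.

The virtual expert $H_I$ recommends $j$ at round $t$ exactly when $\nu(E_t)\in I$, $\nu(E_t)\le M_I$ and $J_{\nu(E_t)}=j$. For $n\in I$ we have $\mathbb P(M_I\ge n)=c_n/b_I$. Therefore

$$
b_I\,\mathbb E\,r_t(H_I)=\sum_{n\in I}c_n\big(1-\mathbf q(E_t)\big)^{n-1}\sum_{j\in E_t}q_jr_{j,t}.
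$$

By (1), the sum of these terms over all windows is $\varphi(\mathbf q(E_t))\sum_jq_j^{E_t}r_{j,t}$. The convexity of $\ell_t$ then gives

$$
R_T^\varphi(\mathcal R_\eta,\mathbf q)\le2G\sum_t\sum_Ib_I\,\mathbb E\,r_t(H_I).\tag{8}
$$

Put $\rho_{I,t}=\mathbb P(\nu(E_t)\in I)$. Both $\mathbb E|r_t(H_I)|$ and $\mathbb E\,r_t(H_I)^2$ are at most $\rho_{I,t}$. Since the windows are disjoint, $\sum_I\rho_{I,t}\le1$.

Using $\ln(1+u)\le u$, we have

$$
\sum_{I\text{ kept}}b_I^2\ln\frac{W_{I,t+1}}{W_{I,t}}\le\eta\sum_{I\text{ kept}}\frac{b_I}{W_{I,t}}\sum_hw_{I,t}(h)\,r_t(h)=0.
$$

The equality holds because the middle expression is a multiple of $\sum_jp_{j,t}r_{j,t}=0$. Hence $\sum_{I\text{ kept}}b_I^2\ln W_{I,T+1}\le0$.

On the other hand, $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. For a kept window, Jensen's inequality under the law of $H_I$ therefore gives

$$
\ln W_{I,T+1}\ge-\mathrm{KL}_I+\frac\eta{b_I}\sum_t\mathbb E\,r_t(H_I)-\frac{\eta^2}{b_I^2}\sum_t\rho_{I,t}.
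$$

We multiply by $b_I^2/\eta$ and sum over the kept windows. Every other window satisfies $b_I\,\mathbb E\,r_t(H_I)\le2\eta\rho_{I,t}$. Substituting in (8), we obtain

$$
R_T^\varphi(\mathcal R_\eta,\mathbf q)\le2G\Big(\frac1\eta\sum_{I\text{ kept}}b_I^2\,\mathrm{KL}_I+2\eta T\Big).\tag{9}
$$

We show below that the sum in (9) is at most $101\,\Theta$. This proves the theorem, since $2(101/7+14)<60$.

**[Second part: The kept windows]** The function $m\mapsto m\ln(eN/m)$ increases on $[1,N]$. The admissible values of $m$ are thus $1,\dots,m^\star$, where $m^\star=N$ exactly when $T\ge N$.

If $T<N$, then $m^\star+1$ is not admissible, so $T\le2m^\star\ln(eN/m^\star)$. By (2),

$$
c_{m^\star}^2\le4\varphi(1/m^\star)^2\le\frac{4\Lambda}{m^\star\ln(eN/m^\star)}\le\frac{8\Lambda}T\le4\eta^2.
$$

So in all cases a kept short window has $2^k\le m^\star$, and the other windows can be kept only if $T\ge N$.

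Now let $T\ge N$, and consider a window $I$ with left endpoint $z_d$, so that $d\le\log_2N$. If $d>T/N$, then $d'=\lfloor T/N\rfloor<d$ is admissible, and

$$
b_I^2\le4\varphi(1/z_{d'})^2\le\frac{4\Gamma}{Nd'}\le\frac{8\Gamma}T\le4\eta^2.
$$

Hence, if $I$ is kept, $d$ is admissible and

$$
b_I^2\le\frac{4\Gamma}{Nd}.\tag{10}
$$

**[Third part: Short windows]** Let $I$ start at $L=2^k$. For a possible value $h$ of $H_I$, let $F_0$ be the set of experts with label $0$, and let $F$ be the set of those with a label in $I$. A union bound over the positions at which the members of $F_0$ are drawn gives

$$
\mathbb P(H_I=h)\le L^{|F_0|}\prod_{j\in F_0\cup F}q_j.
$$

The prior satisfies $\pi_I(h)\ge(1+2L/N)^{-N}(L/N)^{|F_0|}N^{-|F|}$. The logarithm of the ratio is therefore at most $2L+\sum_{j\in F_0\cup F}\ln(Nq_j)$.

Put $\mu_{j,k}=\min\{q_j,2^{-k}\}$ and $\ln_+=\max\{\ln,0\}$. Then $\ln(Nq_j)\le\ln_+(N\mu_{j,k})+Lq_j$. Moreover, $j$ has a finite label with probability at most $\min\{1,2Lq_j\}\le2L\mu_{j,k}$. By (2), $b_I^2L\le4A_k$, where again $A_k=2^k\varphi(2^{-k})^2$. Thus

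$$
b_I^2\,\mathrm{KL}_I\le4A_k\Big(3+2\sum_j\mu_{j,k}\ln_+(N\mu_{j,k})\Big).\tag{11}
$$

Monotonicity gives $\sum_{k\le K}A_k\le2\sum_{n\le2^K}\varphi(1/n)^2$. Consequently,

$$
\ln(eN2^{-K})\sum_{k=0}^KA_k\le2\Lambda\qquad\text{whenever }2^K\le m^\star.\tag{12}
$$

Fix $j$, and sum $A_k\,\mu_{j,k}\ln_+(N\mu_{j,k})$ over the $k$ with $2^k\le m^\star$. The terms with $2^{-k}\ge q_j$ add up to at most $2\Lambda q_j$, by (12) applied at the largest such $k$. Each remaining term is at most $2\Lambda2^{-k}$, again by (12), so these add up to at most $4\Lambda q_j$. Summing over $j$ gives at most $6\Lambda$.

By (11) and (12), the kept short windows contribute at most $4(3\cdot2\Lambda+2\cdot6\Lambda)=72\Lambda$.

**[Fourth part: Long windows and the last window]** For any set $F$ of experts and distinct positive integers $n_j$, $j\in F$, we claim that

$$
\mathbb P(\nu_j=n_j\text{ for all }j\in F)\le\prod_{j\in F}\frac1{n_j}.\tag{13}
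$$

Indeed, draw $n_j$ must equal $j$. Every other draw $n$ must avoid the experts $j$ with $n_j>n$, which has probability at most $\exp(-\sum_{j:\,n_j>n}q_j)$. At least $n_j-|F|$ of these other draws precede $n_j$. The probability in (13) is therefore at most

$$
\prod_{j\in F}q_je^{-q_j(n_j-|F|)}\le e^{|F|}\prod_{j\in F}q_je^{-q_jn_j}.
$$

The claim follows from $qe^{-qn}\le1/(en)$.

For a long window, let $F_I$ be the set of experts whose label under $H_I$ lies in $I$. By (13) and the definition of $\pi_I$,

$$
\mathrm{KL}_I\le N\ln3+\mathbb E|F_I|\,\ln_+\kappa_I.
$$

Since the windows are disjoint, $\sum_I\mathbb E|F_I|\le N$. We may assume $T\ge N$, and we bound the contributions of the kept windows in turn.

For $I=(N,z_1]=(N,4N]$, we have $\kappa_I\le\ln4$ and $b_I^2\le4\varphi(1/N)^2\le4\Lambda/N$. This window contributes at most $4(\ln3+\ln\ln4)\Lambda\le6\Lambda$.

For $I=(z_d,z_{2d}]$, we have $\kappa_I\le\ln(z_{2d}/z_d)\le2^{2d}$. As $d$ ranges over powers of two, (10) bounds the total contribution of these windows by

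$$
\sum_d\frac{4\Gamma}{Nd}\Big(N\ln3+2d\ln2\ \mathbb E|F_I|\Big)\le8(\ln3+\ln2)\,\Gamma\le15\,\Gamma.
$$

For the last window, the prior is uniform and $N<4^D$, so $\mathrm{KL}_I\le N\ln(N+2)\le2ND$. By (10), it contributes at most $8\Gamma$.

The sum in (9) is thus at most $78\Lambda+23\Gamma\le101\,\Theta$. The last assertion of the theorem follows because one can take $G=1$ for the absolute loss. ∎

## C Proof of Theorem 3

We use signed values as in Appendix A. Take $N=2n+3$ and $T=N^{\lceil(C+1)/\beta\rceil}$, so that the regret of the rule is at most $T/N$. From examples $(X_t,\varepsilon_t)$, we build observations $y_t=(1+\varepsilon_t)/2$ and the following experts:

- for each $i\le n$ and $s=\pm1$, an expert $(i,s)$ with signed value $0$, active when $X_{t,i}=s$;
- two experts that are always active, with signed values $1$ and $-1$;
- one expert that is never active.

We run the rule and answer "planted" if $Z=\sum_{t\le T}\varepsilon_t\widehat g_t$ exceeds $T^{3/4}$. This test does not depend on $k$ and runs in time polynomial in $n$. In the null case $\mathbb EZ^2\le T$, so its error probability is at most $T^{-1/2}$.

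Consider the planted case. The function $\psi(x)=\varphi(x)/x$ is continuous on $(0,1]$. By a classical theorem of Fréchet, a continuous function on an interval whose $k$-th finite differences all vanish is a polynomial. Hence there are $x_0,\theta>0$, depending only on $\varphi$ and $k$, such that $x_0+k\theta\le1$ and

$$
\xi=2^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl\,\psi(x_0+l\theta)\ne0.
$$

For $\sigma\in\{-1,1\}^P$, define a comparator $\mathbf q^\sigma$ as follows. It puts mass $\theta$ on each expert $(i,\sigma_i)$ with $i\in P$. It puts mass $x_0$ on the always active expert with signed value $\operatorname{sgn}(\xi)\prod_{i\in P}\sigma_i$. The expert that is never active receives the rest.

The active mass of $\mathbf q^\sigma$ at round $t$ is $x_0+\theta\,|\{i\in P:\sigma_i=X_{t,i}\}|$. For uniform $\sigma$, the signs $\sigma_iX_{t,i}$ are uniform whatever $X_t$ is. The average over $\sigma$ of the weight of round $t$ is thus a constant $\overline\varphi\in(0,1]$. Likewise, the average of this weight times the comparator's signed value is $x_0|\xi|\prod_{i\in P}X_{t,i}$. Averaging the regret bound over $\sigma$ gives

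$$
\frac12\Big(x_0|\xi|\sum_{t=1}^T\varepsilon_t\prod_{i\in P}X_{t,i}-\overline\varphi\,Z\Big)\le\frac TN.
$$

The sum has independent terms in $\{-1,1\}$ with mean $1/2$, so it exceeds $T/4$ with probability tending to $1$. On this event, for all large $n$,

$$
Z\ge T\Big(\frac{x_0|\xi|}4-\frac2N\Big)>T^{3/4},
$$

and the test answers correctly. ∎
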